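# Newton's method for sections on Riemannian manifolds: Limits of α-theory with radial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Wang proved that Newton's method for an analytic section converges when $\beta\gamma\le 3-2\sqrt2$, whatever the curvature. We ask how much of the non-symmetric covariant derivatives in $\gamma$ such a criterion needs. Let $\gamma_i$ be the invariant obtained when all arguments of each derivative, except the first $i$, are required to coincide. Thus $\gamma_0$ is Smale's invariant in normal coordinates.

For mappings on manifolds of dimension at least two with sectional curvature in $[\delta,\Delta]$, where $\delta\le0$ and $\delta<\Delta$, a sufficiently small $\beta\gamma_0$ guarantees convergence if and only if $\rho(\beta)<2$. Here $\rho$ is an explicit ratio of Jacobi fields. Below this threshold the uniform rate is only linear, and its best ratio tends to $\rho(\beta)-1$ as $\beta\gamma_0\to0$. The least $i$ for which a curvature-free criterion in $\beta\gamma_i$ exists is one for mappings and two for sections with an arbitrary connection.

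*Keywords:* Newton's method; Riemannian manifold; Section; α-theory; Curvature pinching; Lower bound

## 1. Introduction

Smale's α-theory [14] certifies the convergence of Newton's method from data at the initial point. It uses the length $\beta$ of the first step and an invariant $\gamma$ formed from the higher derivatives. In a Banach space, $\beta\gamma\le3-2\sqrt2$ implies convergence, and $\beta\gamma\le(13-3\sqrt{17})/4$ implies that the initial point is an approximate zero (Wang and Han [16]).

On Riemannian manifolds, Ferreira and Svaiter [9] proved a Kantorovich theorem, and Dedieu, Priouret and Malajovich [5] proved an α-theorem involving the injectivity radius. Alvarez, Bolte and Munier [1] removed all geometric constants for mappings and vector fields. Li and Wang [13] did so for sections of a vector bundle with any connection, keeping the constants of [16]. Later work on sections treats convergence balls [15] and refines the Lipschitz hypotheses [2].

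On a manifold, however, $\gamma$ has more than one natural meaning, because higher covariant derivatives are not symmetric. Their diagonal values are the derivatives of the pullback by the exponential map, which are widely used to measure smoothness in Riemannian optimization [11,12]. The distinction is easy to overlook. The $k$-th derivative is introduced through its diagonal values in [5, Definition 1.4], and the proof of [13, Proposition 6.1] permutes its arguments, which the Ricci identity does not allow. That slip does not affect the convergence theorems of [13], whose $\gamma$ uses the full multilinear norm. It does raise the question of whether the full norm is needed.

The purpose of this paper is to answer that question for mappings and for general sections. Let $\gamma_0\le\gamma_1\le\gamma_2\le\gamma$ be the invariants with zero, one and two free arguments (Definition 2.1). They coincide for mappings on Euclidean space, and $\beta\gamma_0\le3-2\sqrt2$ already gives a locally unique zero on every complete manifold. What can fail is the iteration.

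Our main result concerns mappings on manifolds of dimension $m\ge2$ with $\delta\le K\le\Delta$, where $\delta\le0$ and $\delta<\Delta$. A criterion of the form $\beta\gamma_0\le a(\beta,\delta,\Delta)$ with $a>0$ exists exactly when $\beta$ is less than a number $\beta_c$ independent of $m$. For example:

| Curvature | Equation for $\beta_c$ | $\beta_c$ |
|---|---|---|
| $-1\le K\le1$ | $\sinh\beta=2\sin\beta$ | $1.435\ldots$ |
| $-1\le K\le0$ | $\sinh\beta=2\beta$ | $2.177\ldots$ |
| $0\le K\le1$ | $\beta=2$ | $2$ |

For $\beta\ge\beta_c$, the iteration can be attracted to a 2-cycle however small $\beta\gamma_0$ is. For every $\beta>0$, it can need a multiple of $\log(1/\eta)$ steps to reach accuracy $\eta$, in place of the usual $\log\log(1/\eta)$; here the example depends on $\eta$. The injectivity radius at the initial point is infinite in these examples. Hence the α-theorems of [1,5,13] all become false if $\gamma$ is read as $\gamma_0$.

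It is known that normal coordinates lose regularity [6], and the known bounds on the Hessian of the exponential map involve the derivative of the curvature [12]. Our examples exploit this effect through rapidly oscillating curvature. We have not found the threshold, the rate or the counterexamples in the literature.

Section 2 contains the definitions, and Section 3 the geometric lemmas. The threshold and the rate are established in Section 4. Section 5 shows that a curvature-free criterion needs exactly one free argument for mappings and exactly two for sections.

## 2. Notions and preliminaries

Let $M$ be a complete connected analytic Riemannian manifold of dimension $m\ge2$, with Levi-Civita connection $\nabla$ and sectional curvature $K$. Let $\xi$ be an analytic section of a vector bundle of rank $m$ with an analytic connection $\mathrm D$. A mapping $f:M\to\mathbb R^m$ is a section of the trivial bundle with the trivial connection. As in [13], $\mathcal D^k\xi$ is the $k$-th covariant derivative formed with $\mathrm D$ and $\nabla$. Its last argument is the direction of the last differentiation.

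Newton's method is
$$p_{n+1}=\exp_{p_n}\big(-\mathrm D\xi(p_n)^{-1}\xi(p_n)\big).$$
We assume that $A=\mathrm D\xi(p_0)$ is invertible, and put
$$\beta_n=\|\mathrm D\xi(p_n)^{-1}\xi(p_n)\|,\qquad \beta=\beta_0>0.$$
We call $p_0$ an *approximate zero* if the sequence is well-defined and $d(p_n,p_{n+1})\le2^{1-2^n}\beta$ for all $n$. Write $V=T_{p_0}M$ and $\exp=\exp_{p_0}$. The point $p_0$ is a *pole* if $\exp$ is a diffeomorphism.

**Definition 2.1.** For $i\ge0$, let
$$\gamma_i=\sup\Big\|\frac1{k!}A^{-1}\mathcal D^k\xi(p_0)(e_1,\dots,e_k)\Big\|^{1/(k-1)},$$
where the supremum is over $k\ge2$ and unit vectors with $e_{i+1}=\dots=e_k$.

Without the last restriction one obtains the invariant of [13].

Let $P_v$ and $\mathcal P_v$ be the parallel transports along $\exp(tv)$, $0\le t\le1$, in $TM$ and in the bundle. Define analytic functions on $V$ by
$$
\begin{aligned}
F(v)&=A^{-1}\mathcal P_v^{-1}\xi(\exp v), & G(v)&=A^{-1}\mathcal P_v^{-1}\mathrm D\xi(\exp v)P_v,\\
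H(v)&=A^{-1}\mathcal P_v^{-1}\mathcal D^2\xi(\exp v)(P_v\cdot,P_v\cdot),\quad & J(v)&=P_v^{-1}(d\exp)_v.
\end{aligned}
$$
For a mapping, the chain rule gives
$$F'=GJ.\tag{2.1}$$

**Lemma 2.1.** *Let $\gamma>0$, $t=\gamma\|v\|<1$ and $g(t)=(1-t)^{-2}-1$.*

(i) *If $\gamma_0\le\gamma$, then $\|F(v)-F(0)-v\|\le t\|v\|/(1-t)$ and $\|F'(v)-I\|\le g(t)$.*

(ii) *If $\gamma_1\le\gamma$, then $\|G(v)-I\|\le g(t)$ and $\|G'(v)\|\le2\gamma(1-t)^{-3}$.*

(iii) *If $\gamma_2\le\gamma$, then $\|H(v)\|\le2\gamma(1-t)^{-3}$.*

**Proof.** Differentiate along rays in parallel frames. The Taylor terms of degree $k$ of $F$, $G$ and $H$ are, for $i=0,1,2$ respectively,
$$\frac1{k!}A^{-1}\mathcal D^{i+k}\xi(p_0)(\underbrace{\cdot,\dots,\cdot}_{i},v,\dots,v).\tag{2.2}$$
For $i+k\ge2$, this has norm at most $\frac{(i+k)!}{k!}\gamma^{i+k-1}\|v\|^k$. The series therefore converge for $t<1$, and they represent the functions by analyticity along rays. By Banach's theorem [3], a homogeneous polynomial $P$ of degree $k$ on a Euclidean space satisfies $\|P'(v)\|\le k\|P\|\|v\|^{k-1}$. Summation gives the estimates. □

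For $\alpha=\beta\gamma\le3-2\sqrt2$, let $r_1\le r_2$ be the zeros of
$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t}.\tag{2.3}$$
Its Newton sequence from $t_0=0$ satisfies ([16]; see [13, Proposition 5.2])
$$\frac{t_{n+1}-t_n}{t_n-t_{n-1}}\le\mu^{2^{n-1}},\qquad \mu=\frac{1-\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{1-\alpha+\sqrt{(1+\alpha)^2-8\alpha}}.\tag{2.4}$$
Moreover, $\mu\le1/2$ when $\alpha\le(13-3\sqrt{17})/4$.

**Remark 2.1.** By (2.2) and [3], $\gamma_0$ is Smale's invariant of $F$ at $0$. If $\gamma_0\le\gamma$ and $\beta\gamma\le3-2\sqrt2$, the Euclidean theorem ([13, Corollary 5.5], applied on $V$) gives exactly one zero of $F$ with $\|v\|\le r_1$, and no other with $\|v\|<r_2$. Since $\exp$ maps balls about $0$ onto balls about $p_0$, the same holds for $\xi$. A similar use of a chart occurs in [4, Theorem 4.1].

We now define the comparison functions. Throughout the paper,
$$\delta\le0,\qquad \delta<\Delta,\qquad \kappa=\sqrt{-\delta}.$$
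Let $s_k$ solve $s''+ks=0$, $s(0)=0$, $s'(0)=1$. Let $R_*$ be the first positive zero of $s_\Delta'+\kappa s_\Delta$, with $R_*=\infty$ when $\Delta\le0$. Put
$$\sigma(t)=\begin{cases}s_\Delta(t),&t\le R_*,\\ s_\Delta(R_*)e^{-\kappa(t-R_*)},&t>R_*,\end{cases}\qquad \rho(t)=\frac{s_\delta(t)}{\sigma(t)}.$$
The function $\rho$ is $C^1$ and increases strictly from $1$ to $\infty$ on $(0,\infty)$. We define $\beta_c$ by $\rho(\beta_c)=2$.

**Remark 2.2.** For a mapping, Lemma 2.1(i) and (2.1) show that $J(v)$ is invertible when $\gamma_0\|v\|\le1/4$. If $K\ge k>0$, conjugate points thus force $\gamma_0\ge\sqrt k/(4\pi)$, and $\beta\gamma_0$ cannot be arbitrarily small for fixed $\beta$. This is why we assume $\delta\le0$.

## 3. Auxiliary results

For $v\ne0$ and $r=\|v\|$, let $\Sigma(v)$ be the operator that fixes $v$ and multiplies its orthogonal complement by $\sqrt{s_\delta(r)\sigma(r)}/r$. The first lemma controls the rotation of Jacobi fields as well as their length.

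**Lemma 3.1.** *Suppose that $\delta\le K\le\Delta$ and that $J(v)$ is invertible for $\|v\|\le T$. Then, for $0<r=\|v\|\le T/2$,*
$$J(v)=\Sigma(v)\Phi(v),\qquad \|\Phi(v)^{\pm1}-I\|\le\sqrt{\rho(r)}\,e^{2r/T}-1.$$

**Proof.** The operator $J(v)$ fixes $v$. On the orthogonal complement it equals $Y(r)/r$, where
$$Y''+\mathcal RY=0,\qquad Y(0)=0,\qquad Y'(0)=I,$$
and $\mathcal R$ is symmetric with $\delta\le\mathcal R\le\Delta$. The symmetric operator $S=Y'Y^{-1}$ solves $S'+S^2+\mathcal R=0$ on $(0,T]$. Riccati comparison [8] gives $S\le s_\delta'/s_\delta$ there, and $S\ge s_\Delta'/s_\Delta$ as long as $t\le R_*$.

For another lower bound we reverse time, as in Green [10]. If $e$ is a unit vector, then $z(\tau)=-\langle S(T-\tau)e,e\rangle$ satisfies $z'\le-z^2-\delta$ on $[0,T)$. Hence $z(\tau)\le s_\delta'(\tau)/s_\delta(\tau)\le\kappa+1/\tau$. Combining the bounds, we get
$$\frac{\sigma'}{\sigma}-\frac2T\le S\le\frac{s_\delta'}{s_\delta}\quad\text{on }(0,T/2].$$
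Thus $\Phi=Y/\sqrt{s_\delta\sigma}$ satisfies $\Phi(0+)=I$ and $\Phi'=Z\Phi$, where $\|Z\|\le\frac12(\log\rho)'+2/T$. The iterated integral series for $\Phi$ and $\Phi^{-1}$ give
$$\|\Phi(r)^{\pm1}-I\|\le\exp\Big(\int_0^r\|Z\|\Big)-1.$$
Extending $\Phi$ by the identity on $\mathbb Rv$ completes the proof. □

Next we construct surfaces with prescribed curvature in normal coordinates. For $v=(x,y)\in\mathbb R^2$, write $v^\perp=(-y,x)$.

**Lemma 3.2.** *Let $K:\mathbb R^2\to\mathbb R$ be analytic. Let $j(v)=\phi(1)$, where*
$$\phi''(t)+\|v\|^2K(tv)\phi(t)=0,\qquad\phi(0)=0,\quad\phi'(0)=1.\tag{3.1}$$
*Then $(j-1)/\|v\|^2$ is analytic. If $j>0$ everywhere, the matrix*
$$I+\frac{j^2-1}{\|v\|^2}\,v^\perp\otimes v^\perp\tag{3.2}$$
*defines a complete analytic metric with curvature $K$ and $\exp_0=\mathrm{id}$. Moreover, $J(v)v=v$ and $J(v)v^\perp=j(v)v^\perp$.*

**Proof.** The solution of (3.1) is analytic in $v$, and
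$$j-1=-\|v\|^2\int_0^1(1-t)K(tv)\phi(t)\,dt.$$
This gives the analyticity. In polar coordinates the metric is $dr^2+(rj)^2d\theta^2$, and (3.1) says that $(rj)_{rr}+Krj=0$. So the curvature is $K$, the rays are geodesics, and $J$ has the stated form. Completeness follows from the Hopf–Rinow theorem. □

The next lemma prescribes $j$ at a small scale near the point $(b,0)$. We use the chart
$$z=(u,w)\longmapsto v=(b+\varepsilon u,\varepsilon w)\tag{3.3}$$
and the squares $Q_L=[-L,L]^2$. Given a positive periodic function $j_0$, put $\Psi(w)=\int_0^wj_0$. The metric $g_0=du^2+j_0(w)^2dw^2$ is Euclidean in the coordinates $(u,\Psi(w))$. Its exponential map is
$$\mathcal E_0(z,\zeta)=\big(u+\zeta_1,\ \Psi^{-1}(\Psi(w)+j_0(w)\zeta_2)\big).$$

**Lemma 3.3.** *Let $b>0$, and let $j_0$ be analytic and 1-periodic with $\sigma(b)<bj_0\le s_\delta(b)$. There are metrics $g_\varepsilon$ as in Lemma 3.2, with curvature in $[\delta,\Delta]$, and a constant $C$ with the following property. If $L\ge2$ and $CL^C\sqrt\varepsilon\le1$, then in the chart (3.3),*
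$$\|j-j_0\|_{C^3(Q_L)}+\|\varepsilon^{-2}g_\varepsilon-g_0\|_{C^3(Q_L)}+\|\mathcal E_\varepsilon-\mathcal E_0\|_{C^1(Q_L\times Q_L)}\le CL^C\sqrt\varepsilon,$$
*where $\mathcal E_\varepsilon$ is the exponential map of $g_\varepsilon$.*

**Proof.** *Step 1: a radial cutoff.* For a function $\chi$ with values in $[0,1]$, let $\varphi_k$ solve
$$\varphi''+\big(\delta+(k-\delta)\chi\big)\varphi=0,\qquad\varphi(0)=0,\quad\varphi'(0)=1.$$
First take $\chi$ to be the indicator of $[0,R]$, with $R<R_*$. Since $s_\Delta'(R)+\kappa s_\Delta(R)>0$, the function $\varphi_\Delta$ is positive and eventually has positive derivative. Also $\varphi_\Delta(b)\to\sigma(b)$ as $R\to R_*$. We can therefore fix $R$, $T>R$ and $\theta\in(0,1)$ with
$$\varphi_\Delta(b)<b\min j_0,\qquad \varphi_\Delta'(T)/\varphi_\Delta(T)>\theta/T.$$

Now replace the indicator by $\chi(t)=(1+e^{\nu(t^2-R^2)})^{-1}$, with $\nu$ large and fixed. Both inequalities persist, as does positivity on $(0,T]$. In addition, $\delta+(\Delta-\delta)\chi(t)\le\theta(1-\theta)/t^2$ for $t\ge T$. Sturm comparison with $t^\theta$ shows that $\varphi_\Delta>0$ on $(0,\infty)$. Hence $\varphi_k>0$ for every $k\le\Delta$.

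*Step 2: the curvature.* Differentiation in $k$ gives
$$\Big(\frac{\partial_k\varphi_k}{\varphi_k}\Big)'(t)=-\varphi_k(t)^{-2}\int_0^t\chi\varphi_k^2<0,$$
so $\partial_k\varphi_k(b)<0$. Since $\varphi_\delta=s_\delta$, there is an analytic periodic function $k(w)\in[\delta,\Delta]$ with $\varphi_{k(w)}(b)=bj_0(w)$. Define
$$K_\varepsilon(x,y)=\delta+\Big[k\Big(\frac{by}{\varepsilon\sqrt{x^2+\varepsilon^2}}\Big)-\delta\Big]\chi(\|v\|).$$
This function is analytic, and $\delta\le K_\varepsilon\le\delta+(\Delta-\delta)\chi(\|v\|)\le\Delta$. Sturm comparison with $\varphi_\Delta$ gives $j>0$. Let $g_\varepsilon$ be the metric of Lemma 3.2.

*Step 3: the estimates.* Let $z\in Q_L$ and $\varepsilon L\le b/2$. At the point $tv$, the argument of $k$ equals
$$bw\big((b+\varepsilon u)^2+\varepsilon^2/t^2\big)^{-1/2}.$$
Its $C^3(Q_L)$ norm is $O(L)$, uniformly for $0<t\le1$. For $t\ge\sqrt\varepsilon$ it differs from $w$ by $O(\varepsilon L^2)$ in that norm. Consequently,
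$$\int_0^1\Big\|\,\|v\|^2K_\varepsilon(tv)-b^2\big(\delta+(k(w)-\delta)\chi(tb)\big)\Big\|_{C^3(Q_L)}dt\le CL^C\sqrt\varepsilon.$$
With the second coefficient, the solution of (3.1) is $\varphi_{k(w)}(tb)/b$, whose value at $t=1$ is $j_0(w)$.

Both coefficients are bounded independently of $L$, and their $z$-derivatives up to order three are bounded polynomially in $L$. Gronwall's inequality, applied to the difference of the solutions and successively to its $z$-derivatives, gives the estimate for $j$. Formula (3.2) gives the estimate for the metric.

Finally, apply this estimate on a square larger by a fixed factor. In the coordinates $(u,\Psi(w))$, the Christoffel symbols of $g_\varepsilon$ and their first derivatives are $O(L^C\sqrt\varepsilon)$ there. The geodesics in question have coordinate speed $O(L)$. Gronwall's inequality for the geodesic equation and its linearization gives the last estimate, after enlarging $C$. □

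We shall use the following profiles. Let $0<q<\rho(b)-1$, let $m_\ell=\int_0^1\cos^{2\ell}(\pi w)\,dw$, and put
$$j_0(w)=\frac{s_\delta(b)}b\big(1-c+c\cos^{2\ell}\pi w\big),\qquad c=\frac q{(1+q)(1-m_\ell)}.\tag{3.4}$$
As $\ell\to\infty$, we have $1-c\to1/(1+q)>1/\rho(b)$. So Lemma 3.3 applies for a large fixed $\ell$. At every integer $w$,
$$j_0(w)=\frac{s_\delta(b)}b,\qquad j_0'(w)=0,\qquad\Psi(w)=\frac{w\,j_0(w)}{1+q}.\tag{3.5}$$

## 4. The sharp curvature threshold and the rate of convergence

In this section $\xi=f$ is a mapping, and $\Theta_n=\|A^{-1}f(p_n)\|$ is the residual.

**Theorem 4.1.** *Let $0<\beta<\beta_c$. There is a constant $C$, depending only on $\delta\beta^2$ and $\Delta\beta^2$, with the following property. If $\delta\le K\le\Delta$ and*
$$q:=\rho(\beta)-1+C\beta\gamma_0<1,$$
*then Newton's method for $f$ is well-defined and converges to a zero. Moreover, $\Theta_1\le2\beta^2\gamma_0$ and $\Theta_{n+1}\le q\Theta_n$ for $n\ge1$.*

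**Proof.** Rescale so that $\beta=1$, and put $\alpha=\gamma_0$. By enlarging $C$ we may assume that $\alpha$ is as small as needed. If $\alpha=0$, then $F$ is affine and $p_1$ is a nondegenerate zero. So let $\alpha>0$. The implied constants below depend only on $\delta$ and $\Delta$.

We have $p_1=\exp v_1$ with $v_1=-F(0)$, and $\|F(v_1)\|\le2\alpha$ by Lemma 2.1. Let $U$ be the closed ball of radius $9\alpha$ about $v_1$. By Remark 2.2, Lemma 3.1 applies with $T=1/(4\alpha)$. On $U$ we therefore have
$$F'=I+O(\alpha),\qquad\Sigma=\Sigma(v_1)+O(\alpha),\qquad1+\|\Phi^{\pm1}-I\|\le\sqrt{\rho(1)}+O(\alpha).\tag{4.1}$$
In particular $\|F'-I\|\le1/2$ on $U$. Hence
$$v\in U,\ \ \|F(v)\|\le2\alpha\quad\Longrightarrow\quad\|v-v_1\|\le8\alpha.\tag{4.2}$$

Take such a point $v$. By (2.1), $G(v)$ is invertible. Let $c(t)$, $0\le t\le1$, be the Newton geodesic from $\exp v$. Lift it through the local diffeomorphism $\exp$ to a curve $v(t)$ with $v(0)=v$, for as long as the lift remains in $U$.

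Let $Q(t)$ be the isometry of $V$ given by parallel transport along the ray to $v$, then along $c|_{[0,t]}$, then back along the ray to $v(t)$. Since $c'$ is parallel,
$$v'(t)=-J(v(t))^{-1}Q(t)J(v)F'(v)^{-1}F(v)=O(\alpha).$$
The usual formula for the variation of parallel transport bounds $\|Q'(t)\|$ by $\int_0^1\|R(\partial_s,\partial_t)\|\,ds$, where $R$ is the curvature tensor along the map $(s,t)\mapsto\exp(sv(t))$. The norm of $R$ is at most a universal multiple of $\max\{|\delta|,|\Delta|\}$. Also $\|\partial_s\|\le2$, and $\|\partial_t\|=O(\alpha)$ by Lemma 3.1. Thus $Q(t)=I+O(\alpha)$.

Using a subscript $t$ for evaluation at $v(t)$, we obtain
$$\frac d{dt}F(v(t))=-Z(t)F(v),\qquad Z(t)=F'_t\,\Phi_t^{-1}\big(\Sigma_t^{-1}Q(t)\Sigma_0\big)\Phi_0\,(F'_0)^{-1}.$$
The function $X\mapsto1+\|X-I\|$ is submultiplicative. So (4.1) gives $\|Z(t)-I\|\le\rho(1)-1+C\alpha=q$, and therefore
$$\|F(v(t))\|\le(1-t+tq)\|F(v)\|\le2\alpha.$$
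By (4.2), the lift never reaches the boundary of $U$. It thus exists up to $t=1$, and $\|F(v(1))\|\le q\|F(v)\|$.

Induction proves the residual estimate. Since $d(p_n,p_{n+1})=O(\Theta_n)$, the sequence converges, and its limit is a zero. □

Both the threshold and the leading term of $q$ are optimal.

**Theorem 4.2.** *Let $m\ge2$, $\beta>0$ and $a>0$. Consider triples $(M,p_0,f)$ in which $M$ has dimension $m$ and curvature in $[\delta,\Delta]$, the point $p_0$ is a pole, and $f:M\to\mathbb R^m$ is an analytic diffeomorphism with first step length $\beta$ and $\beta\gamma_0\le a$. Let $p^*$ be the zero of $f$.*

(i) *If $\beta\ge\beta_c$, there is such a triple whose Newton sequence is well-defined and whose even and odd subsequences converge to different points.*

(ii) *If $0<q_0<\min\{1,\rho(\beta)-1\}$, there is $c>0$ such that, for every large $N$, some such triple has well-defined iterates $p_1,\dots,p_{N+1}$ with*
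$$\Theta_{n+1}\ge q_0\Theta_n,\qquad\min\{d(p_n,p_{n+1}),\,d(p_n,p^*)\}\ge e^{-cN}\beta\qquad(1\le n\le N).$$

**Proof.** First let $m=2$. Take $b=\beta$, a number $q\in(0,1]$ with $q<\rho(\beta)-1$, and the metrics $g_\varepsilon$ belonging to the profile (3.4). Let $p_0=0$. For a positive integer $W$, put
$$f(x,y)=\big(x-\beta,\ y+\varepsilon Wx^2/\beta^2\big).\tag{4.3}$$
Then $F=f$, the first step has length $\beta$, and $\gamma_0=\varepsilon W/\beta^2$. In the chart (3.3), we have $p_1=(0,0)$ and $p^*=(0,-W)$. The Newton vector is
$$\zeta_\varepsilon(u,w)=-\big(u,\ w+W-\varepsilon^2Wu^2/\beta^2\big).$$

By Lemma 3.3, the Newton map $\mathcal N_\varepsilon(z)=\mathcal E_\varepsilon(z,\zeta_\varepsilon(z))$ satisfies
$$\|\mathcal N_\varepsilon-\mathcal N_0\|_{C^1(Q_{3W})}\le CW^C\sqrt\varepsilon\tag{4.4}$$
whenever the right side is at most $1$. Here $C$ is independent of $W$ and $\varepsilon$, and
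$$\mathcal N_0(u,w)=(0,\psi(w)),\qquad\Psi(\psi(w))=\Psi(w)-j_0(w)(w+W).$$
Differentiation gives $j_0(\psi)\psi'=-j_0'(w)(w+W)$. Hence $\psi'$ vanishes at the integers, and $\psi''=O(W^2)$ on $[-3W,3W]$. By (3.5),
$$\psi(w)+W=-q(w+W)\quad\text{whenever $w$ and $q(w+W)$ are integers.}\tag{4.5}$$

*Proof of (i) for $\beta>\beta_c$.* Take $q=W=1$. Then $\mathcal N_0$ exchanges $(0,0)$ and $(0,-2)$, and its derivative vanishes at both points. For small $\varepsilon$, (4.4) shows that $\mathcal N_\varepsilon^2$ is a contraction of a small closed disc about $(0,0)$ into itself. The map $\mathcal N_\varepsilon$ sends this disc close to $(0,-2)$. This proves the assertion, since $\gamma_0\to0$ as $\varepsilon\to0$.

*Proof of (i) for $\beta=\beta_c$.* We insert one radial step. For small $\tau>0$, let
$$b=\beta\,\frac{1+\tau\beta^2}{1-\tau\beta^2}>\beta_c.$$
Use the metrics for this $b$ and $q=1$, and replace (4.3) by the diffeomorphism
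$$f(x,y)=\Big((x-b)\big(1+\tau(x-\beta)^2\big),\ y+\varepsilon\frac{x^2(x-\beta)^2}{b^2(b-\beta)^2}\Big).$$
The $x$-axis is a geodesic, and direct calculation gives $p_1=(\beta,0)$ and $p_2=(b,0)$. Thus $p_2$ is the origin of the chart (3.3). In that chart the Newton vector tends to $-(u,w+1)$ in $C^1_{\rm loc}$, so the preceding argument applies. Finally, $f$ has degree four, and its nonlinear coefficients become arbitrarily small when first $\tau$ and then $\varepsilon$ is chosen small. Since $f'(0)\to I$, the invariant $\gamma_0$ becomes arbitrarily small too.

*Proof of (ii).* Choose a rational $q$ with $q_0<q<\min\{1,\rho(\beta)-1\}$, and let $D\ge2$ be its denominator. Use (4.3) with $W=D^N$ and $\varepsilon=W^{-C_1}$. Fix $C_1$ so large that, for large $N$, the right side of (4.4) is at most $W^{-3}$ and $\beta\gamma_0\le a$.

By (4.5), the points
$$z_n^0=\big(0,\,-W+(-q)^{n-1}W\big),\qquad1\le n\le N+1,$$
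have integer coordinates and form an orbit of $\mathcal N_0$. The derivative of $\mathcal N_0$ vanishes at each of them. Let $z_n$ represent $p_n$, and let $e_n=\|z_n-z_n^0\|$. Then $e_1=0$ and, as long as $e_n\le1$,
$$e_{n+1}\le W^{-3}+CW^2e_n^2.$$
For large $N$, induction gives $e_n\le2W^{-3}$ for all $n\le N+1$.

It follows that $\Theta_n=\varepsilon(q^{n-1}W+o(1))$, uniformly in this range. Since $q^{n-1}W\ge1$, the ratios $\Theta_{n+1}/\Theta_n$ tend uniformly to $q>q_0$. Moreover, $z_n$ has Euclidean distance at least $1/2$ from both $z_{n+1}$ and $(0,-W)$. On $Q_{3W}$, the metric $\varepsilon^{-2}g_\varepsilon$ is uniformly comparable to the Euclidean one. Both distances in (ii) are therefore at least a constant multiple of $\varepsilon=D^{-C_1N}$.

*Higher dimensions.* Let $\lambda=\sqrt{\max\{-\Delta,0\}}$. Starting with the surface, replace $(M,g)$ by
$$\big(\mathbb R\times M,\ dt^2+\cosh^2(\lambda t)\,g\big)$$
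a total of $m-2$ times. Each new sectional curvature is a convex combination of an old one and $-\lambda^2\in[\delta,\Delta]$. The point $p_0$ remains a pole. This is clear for $\lambda=0$, and otherwise follows from the Cartan–Hadamard theorem.

The original surface is totally geodesic. Its distances are preserved, because the projection onto it does not increase lengths. In normal coordinates, extend $f$ by the identity in the new variables. This changes neither $\beta$, nor $\gamma_0$, nor the Newton sequence. □

The two theorems give the following statement.

**Corollary 4.1.** *Fix $m\ge2$ and $\beta>0$. Consider all analytic mappings with first step length $\beta$ on complete analytic $m$-manifolds with $\delta\le K\le\Delta$.*

(i) *There is $a>0$ such that $\beta\gamma_0\le a$ implies convergence of Newton's method if and only if $\rho(\beta)<2$.*

(ii) *In that case, the least $q$ such that $\beta\gamma_0\le a$ implies $\Theta_{n+1}\le q\Theta_n$ for all $n\ge1$ tends to $\rho(\beta)-1$ as $a\to0$.*

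(iii) *There is no $a>0$ for which $\beta\gamma_0\le a$ implies that $p_0$ is an approximate zero.*

For (iii), use Theorem 4.2(ii) and note that $e^{-cN}>2^{1-2^N}$ for large $N$.

## 5. Curvature-free criteria with one or two free arguments

We begin with a majorant lemma. It combines the majorizing sequences of [13,16] with a hypothesis normalized at the current point, in the spirit of affine covariant Newton theory [7].

**Lemma 5.1.** *Let $h\in C^2[0,r]$ satisfy $h(0)=\beta$, $h'(0)=-1$ and $h(r)=0$. Suppose that, on $[0,r)$, $h'<0$ and $\omega=-h''/h'$ is positive and nondecreasing. Let $(t_n)$ be the Newton sequence of $h$ from $0$. Assume that, whenever $d(p_0,p)<r$, the operator $\mathrm D\xi(p)$ is invertible and*
$$\|\mathrm D\xi(p)^{-1}\mathcal D^2\xi(p)\|\le\omega(d(p_0,p)).$$
*Then Newton's method is well-defined and converges to a zero within distance $r$ of $p_0$. Moreover,*
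$$\beta_{n+1}\le\frac{t_{n+2}-t_{n+1}}{t_{n+1}-t_n}\,\beta_n.$$

**Proof.** By strict convexity, $t_n$ increases strictly to $r$. The function $\eta=-h/h'$ satisfies $\eta'=-1+\omega\eta$. Put $X=\mathrm D\xi^{-1}\xi$ and $B=\mathrm D\xi^{-1}\mathcal D^2\xi$. Differentiating $\mathrm D\xi\,X=\xi$ gives
$$\nabla_eX=e-B(X,e).$$

Suppose inductively that $d(p_0,p_n)\le t_n$ and $\beta_n\le\tau:=\eta(t_n)$. We may assume that $\beta_n>0$. At time $s\in[0,1]$, the Newton geodesic is within distance $t_n+s\tau<r$ of $p_0$. Represent $X$ along it by $x(s)$ in a parallel frame. Then
$$x(s)=(1-s)x(0)+\int_0^sB(x(s'),x(0))\,ds'.$$
Hence $z=\|x\|/\beta_n$ satisfies
$$z(s)\le1-s+\int_0^s\tau\,\omega(t_n+s'\tau)\,z(s')\,ds'.$$
The function $\eta(t_n+s\tau)/\tau$ satisfies the corresponding equality. Gronwall's inequality gives $\beta_{n+1}/\beta_n\le\eta(t_{n+1})/\eta(t_n)$, which completes the induction. The steps are summable, and $\xi(p_n)=\mathrm D\xi(p_n)X(p_n)\to0$. □

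**Theorem 5.1.** *Let $\gamma>0$. No curvature bound is assumed.*

(i) *If $\gamma_2\le\gamma$ and $\beta\gamma\le3-2\sqrt2$, then Newton's method for $\xi$ converges to a zero within distance $r_1$ of $p_0$, and $\beta_n\le\mu^{2^{n-1}}\beta_{n-1}$. If also $\beta\gamma\le(13-3\sqrt{17})/4$, then $p_0$ is an approximate zero.*

(ii) *If $\xi$ is a mapping, $\gamma_1\le\gamma$ and $\beta\gamma\le1/24$, then Newton's method converges to a zero and $p_0$ is an approximate zero.*

**Proof.** Write $p=\exp v$ with $\|v\|=d(p_0,p)$. The isometry $P_v$ identifies $\mathrm D\xi(p)^{-1}\mathcal D^2\xi(p)$ with $B=G(v)^{-1}H(v)$.

(i) Let $h$ be given by (2.3). For $\|v\|<r_1$, Lemma 2.1 gives $\|G^{-1}\|\le-1/h'(\|v\|)$ and $\|H\|\le h''(\|v\|)$. Apply Lemma 5.1 and (2.4).

(ii) Let $t=\gamma\|v\|\le0.06$ and $g=g(t)$. By Lemma 2.1 and (2.1), the operators $F'$, $G$ and $J$ are invertible, and $\|J^{-1}\|\le(1+g)/(1-g)$. Differentiating the definition of $G$ gives
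$$Z(e_1,e_2):=G^{-1}G'(v)[J^{-1}e_2]\,e_1=B(e_1,e_2)+\Omega(e_2)e_1,$$
where $\Omega$ is the connection form of the orthonormal frame given by $P_v$.

Each $\Omega(e_2)$ is skew, and $B$ is symmetric because $\xi$ is a mapping. Put
$$S(e_2;e_1,e_3)=\langle Z(e_1,e_2),e_3\rangle+\langle Z(e_3,e_2),e_1\rangle.$$
The terms in $\Omega$ cancel in $S$, and the symmetry of $B$ yields
$$2\langle B(e_1,e_2),e_3\rangle=S(e_2;e_1,e_3)+S(e_1;e_2,e_3)-S(e_3;e_1,e_2).$$
Therefore
$$\|B\|\le3\|Z\|\le\frac{6\gamma(1+g)}{(1-t)^3(1-g)^2}<12\gamma.$$

Apply Lemma 5.1 with $\omega=12\gamma$ and $h(s)=\beta-(1-e^{-\omega s})/\omega$. Since $\omega\beta\le1/2$, the zero $r$ of $h$ satisfies $\gamma r\le(\log2)/12<0.06$, as required. The numbers $a_n=\omega(t_{n+1}-t_n)$ satisfy $a_0\le1/2$ and
$$a_{n+1}=1-(1-a_n)e^{a_n}\le a_n^2.$$
Thus $\beta_n\le2^{-2^{n-1}}\beta_{n-1}$, and so $\beta_n\le2^{1-2^n}\beta$. □

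Part (ii) does not extend to sections with any constant.

**Theorem 5.2.** *Let $m\ge2$ and $a>0$. There are a complete analytic $m$-manifold with $0\le K\le1$ and a pole $p_0$, an analytic connection on its trivial bundle of rank $m$, and an analytic section with the following properties: $\beta=3$, $\beta\gamma_1\le a$, and the even and odd Newton iterates converge to different points.*

**Proof.** First let $m=2$. Take $\delta=0$, $\Delta=1$, $b=3$ and $q=1$, which is allowed because $\rho(3)=3$. By (3.5), $j_0(w)=1$ and $\Psi(w)=w/2$ at the integers. Use the metrics $g_\varepsilon$, and let $\xi=f$ be given by (4.3) with $\beta=3$ and $W=1$. Its zero is $v^*=(3,-\varepsilon)$, and $j(v^*)\to1$ as $\varepsilon\to0$.

Define $\tau$ by $(1+\tau\|v^*\|^2)j(v^*)=1$, so that $\tau\to0$. By Lemma 3.2, the function
$$\lambda(v)=\frac{(1+\tau\|v\|^2)j(v)-1}{\|v\|^2}$$
is analytic. It vanishes at $v^*$. Since $f$ is a global analytic coordinate system centered at $v^*$, Hadamard's lemma gives an analytic $\ell:\mathbb R^2\to\mathbb R^2$ with $\lambda=\langle\ell,f\rangle$. Using Euclidean scalar products, define a connection by
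$$\mathrm D_es=\partial_es+\langle v^\perp,e\rangle\langle\ell(v),s\rangle\,f'(v)v^\perp.$$
The added term vanishes in radial directions, so $\mathcal P_v=I$. Furthermore,
$$\mathrm D\xi(v)=f'(v)\big(I+\lambda\,v^\perp\otimes v^\perp\big)=f'(v)\big(I+\tau\,v^\perp\otimes v^\perp\big)J(v).$$
In these coordinates $P_v=J(v)^{-1}$. Hence $G(v)=f'(v)(I+\tau\,v^\perp\otimes v^\perp)$. This is a polynomial of degree at most three, and the coefficients of $G-I$ tend to zero. By (2.2), $\gamma_1\to0$.

In the chart (3.3), the Newton vector $-\varepsilon^{-1}J^{-1}G^{-1}f$ tends to $-(u,(w+1)/j_0(w))$ in $C^1_{\rm loc}$. The Newton map therefore tends in $C^1_{\rm loc}$ to $(u,w)\mapsto(0,\psi(w))$, where
$$\Psi(\psi(w))=\Psi(w)-(w+1).$$
The function $\psi$ exchanges $0$ and $-2$. Its derivative $(j_0(w)-1)/j_0(\psi(w))$ vanishes at both points. The contraction argument of Theorem 4.2(i) now applies.

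For $m>2$, take the product with $\mathbb R^{m-2}$, carrying the trivial connection and the identity section. □

For vector fields, $\gamma_0$ is insufficient even in constant curvature and for arbitrarily short steps. So Theorem 4.1 does not extend to them.

**Example 5.1.** Let $M$ be the hyperbolic plane with $\mathrm D=\nabla$, and let $\beta,\gamma>0$ be arbitrary. For an invertible matrix $A$, define
$$\xi(\exp v)=P_vAF(v),\qquad F(x,y)=(x-\beta,\ y+\gamma x^2).$$
Then $\gamma_0=\gamma$ and $p_1=\exp(\beta,0)$. The connection form in the radial frame is $(\cosh r-1)\,d\theta\,\mathbf J$, where $\mathbf J$ is rotation by $\pi/2$. Let $e_1,e_2$ be the standard basis. At $v=(\beta,0)$, the two columns of $GJ$ are
$$e_1+2\gamma\beta e_2\qquad\text{and}\qquad e_2+\gamma\beta(\cosh\beta-1)A^{-1}\mathbf JAe_2.$$
Put
$$z=\frac{e_1+(2\gamma\beta-1)e_2}{\gamma\beta(\cosh\beta-1)},$$
and choose $A$ by $Ae_2=e_1$, $Az=e_2$. Then $A^{-1}\mathbf JAe_2=z$, and the columns coincide. Their span does not contain $F(\beta,0)=\gamma\beta^2e_2$. Thus the Newton equation at $p_1$ has no solution.

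## 6. Concluding remark

The analytic criterion of Li and Wang remains true, with the same constants, when only two arguments of each covariant derivative are left free. With one free argument it fails for sections whatever the constant, but holds for mappings with the constant $1/24$. With none it fails for mappings too, and curvature bounds restore convergence exactly when $\rho(\beta)<2$, at a uniform rate that is only linear.

We do not claim that $1/24$ is optimal. The connection in Theorem 5.2 is not required to preserve a bundle metric, in keeping with the setting of [13]. For vector fields with the Levi-Civita connection, Example 5.1 and Theorem 5.1 show that the least number of free arguments is one or two; we have not determined which.
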